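# Finite sample variability of the location of peaks of a smooth Gaussian random field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic confidence regions for the location of a peak undercover in finite samples. A natural explanation is that the random Hessian makes the observed peak more variable than its Gaussian limit. We show that, for stationary Gaussian noise, this does not happen. For every signal, search region and sample size, the gradient of the noise at the observed maximum is sub-Gaussian with exactly its covariance at a fixed point. This remains true conditionally on the peak exceeding a threshold. We prove a finite sample counterpart for Cohen's $d$ which is asymptotically sharp. Near a non-degenerate peak of the mean, the gradient is Gaussian up to an exponentially small error. Finally we expand the coverage of the asymptotic and Monte Carlo regions of Davenport, Nichols and Schwartzman. The Monte Carlo method simulates from a distribution that the peak does not follow, yet it exactly removes the leading loss of coverage caused by noise in the Hessian.

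*Keywords: random fields, peak location, selection bias, Gaussian comparison, Kac–Rice formula.*

## 1 Introduction

The position of a peak is among the most commonly reported summaries of a brain image. Davenport, Nichols and Schwartzman (2022), henceforth DNS, proved central limit theorems (CLTs) for the peaks of the sample mean and of Cohen's $d$, and found that the resulting confidence regions undercover. The error in the position of a peak is an inverse Hessian times a gradient. For stationary Gaussian noise these two factors are independent at any fixed point, and DNS show that such a random denominator thickens the tails (their Theorem C.1). They therefore calibrate their regions by simulating the ratio, and the coverage improves greatly.

In this work we ask whether the observed peak really is overdispersed in this way. It is not. Let $\hat\theta_N$ maximise the mean $\hat\mu_N$ of $N$ fields with signal $\mu$, let $\Lambda$ be the covariance of the gradient of the noise, and put
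$$G_N=\sqrt N\,\nabla(\hat\mu_N-\mu)(\hat\theta_N).$$
At an interior maximum $G_N=-\sqrt N\,\nabla\mu(\hat\theta_N)$. For a quadratic peak at $\theta$ with Hessian $-H$, this is the rescaled location error $\sqrt N H(\hat\theta_N-\theta)$, whose limit is $\mathcal N(0,\Lambda)$. Our main result (Theorem 3.2) is that
$$\mathbb E\big[e^{\lambda^TG_N}\,\big|\,\hat\mu_N(\hat\theta_N)>u\big]\le e^{\lambda^T\Lambda\lambda/2}$$
for all $N$, $\lambda$ and $u$. The signal is arbitrary, and so is the number of competing local maxima. Selection biases the height of a peak, but there is no such winner's curse for its gradient. We also treat Cohen's $d$ (Theorem 3.5), find the distribution of the peak of the mean to exponential accuracy (Theorem 4.1), and explain why the Monte Carlo regions nevertheless work (Theorem 4.2).

The closest work is that of Green and Taylor (2025). They allow non-stationary noise of constant variance and derive second-order approximations to the distribution of thresholded peaks as the curvature of the signal grows. Under stationarity, our main bound needs no curvature and has no remainder, and our approximation without thresholding has an exponential rather than a polynomial error. Non-asymptotic bounds on maximisers usually involve the supremum of the noise, as in Debarnot and Weiss (2021) and in the bounds of Ota (2026) on sets of near-maximisers. No supremum appears here.

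Several ingredients have precedents. Lemma 3.1 is an exponential form of the inequality behind the Sudakov–Fernique theorem (see Chatterjee, 2005). Exponential bounds obtained from injective shifts of Gaussian space appear in Üstünel and Zakai (2000) and Chen et al. (2026). Densities of estimators were expressed through expected determinants by Skovgaard (1990). For quadratic signals, the cancellation behind Theorem 4.1 corresponds to the invariance of the velocity distribution in the Zel'dovich approximation in cosmology (Kofman et al., 1994).

The longer proofs are given in the appendices.

## 2 Model Set-up and Assumptions

### 2.1 Notation

Let $B$ be a non-empty compact subset of an open set $S\subset\mathbb R^D$. We observe $Y_n=\mu+\sigma\epsilon_n$ for $n=1,\dots,N$, where $\mu$ and $\sigma>0$ are $C^1$ functions on $S$. Write $\hat\mu_N$ and $\hat\sigma_N^2$ for the sample mean and the unbiased sample variance, and set
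$$d=\mu/\sigma,\qquad d_N=\hat\mu_N/\hat\sigma_N,\qquad Z_N=N^{-1/2}\sum_{n=1}^N\epsilon_n .$$
In all results on the mean we take $\sigma=1$. Gradients are column vectors and $\phi$ is the standard normal density. The $\chi^2_\nu$ distribution function and density are $F_\nu$ and $f_\nu$.

### 2.2 Assumptions on the Noise

**Assumption 1.** The $\epsilon_n$ are i.i.d. stationary Gaussian fields on $\mathbb R^D$ with mean zero, variance one and almost surely (a.s.) $C^1$ paths. Their correlation function satisfies $|R(s)|<1$ for $s\ne0$.

It follows that $\Lambda=\operatorname{cov}(\nabla\epsilon_1(0))$ is positive definite. A continuous Gaussian process on a compact set whose increments all have positive variance has an a.s. unique maximiser (Kim and Pollard, 1990, Lemma 2.6). Thus $\hat\theta_N=\operatorname{argmax}_B\hat\mu_N$ is well defined, and $G_N=\nabla Z_N(\hat\theta_N)$.

Since $R$ is even,
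$$\operatorname{cov}(\epsilon_1(s),\nabla\epsilon_1(t))=\nabla R(t-s)=-\operatorname{cov}(\epsilon_1(t),\nabla\epsilon_1(s)).\tag{1}$$
This antisymmetry drives the results of the next section.

## 3 The gradient at the observed peak

### 3.1 A comparison lemma

We first consider one Gaussian process evaluated at the maximiser of another.

**Lemma 3.1.** *Let $X,V$ be jointly Gaussian processes on $B$ with continuous paths. Suppose that $V$ has mean zero, that $X$ has an a.s. unique maximiser $t^*$, and that for all $s,t\in B$,*
$$\operatorname{cov}(X(s)-X(t),V(s)-V(t))\le0,\qquad \operatorname{cov}(X(t),V(t))\le0.$$
*Put $v(t)=\operatorname{var}V(t)$. Then for $u\in[-\infty,\infty)$,*
$$\mathbb E\big[e^{V(t^*)-v(t^*)/2}\,1[X(t^*)>u]\big]\le\mathbb P(X(t^*)>u).$$

*Proof.* First replace $B$ by a finite subset $\{t_1,\dots,t_m\}$, breaking ties in favour of the smallest index. Write $X_i=X(t_i)$ and $c_{ij}=\operatorname{cov}(V(t_i),X_j)$. Weighting the probability by $e^{V(t_i)-v(t_i)/2}$ shifts each $X_j$ by $c_{ij}$. The left-hand side therefore equals $\sum_i\mathbb P(A_i)$, where
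$$A_i=\{i\text{ is the first maximiser of }j\mapsto X_j+c_{ij},\ \text{and }X_i+c_{ii}>u\}.$$

These events are disjoint. Indeed, on $A_i\cap A_j$ with $i<j$ we would have
$$X_i+c_{ii}\ge X_j+c_{ij},\qquad X_j+c_{jj}>X_i+c_{ji}.$$
Adding gives $c_{ii}+c_{jj}-c_{ij}-c_{ji}>0$, contrary to the first hypothesis. By the second hypothesis $A_i\subset\{X_i>u\}$. Hence $\sum_i\mathbb P(A_i)\le\mathbb P(\max_BX>u)$.

Now take increasing finite sets whose union is dense in $B$. Their maximisers converge a.s. to $t^*$, and Fatou's lemma gives the result. ∎

### 3.2 Mean

**Theorem 3.2.** *Under Assumption 1, for every $N\ge1$, $\lambda\in\mathbb R^D$ and $u\in[-\infty,\infty)$,*
$$\mathbb E\big[e^{\lambda^TG_N}\,\big|\,\hat\mu_N(\hat\theta_N)>u\big]\le e^{\lambda^T\Lambda\lambda/2}.\tag{2}$$
*In particular, conditionally on the same event, $\mathbb EG_N=0$, $\operatorname{cov}(G_N)\preceq\Lambda$, and*
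$$\mathbb P(G_N^T\Lambda^{-1}G_N\ge y)\le (y/D)^{D/2}e^{-(y-D)/2}\qquad(y\ge D).\tag{3}$$

*Proof.* Apply Lemma 3.1 with $X=\hat\mu_N$ and $V=\lambda^T\nabla Z_N$. By (1), both covariances in its hypothesis vanish. This proves (2), and expanding at $\lambda=0$ gives the mean and the covariance.

For $0\le s<1$, integrating (2) over $\lambda\sim\mathcal N(0,s\Lambda^{-1})$ gives
$$\mathbb E\exp(sG_N^T\Lambda^{-1}G_N/2)\le(1-s)^{-D/2}.$$
Markov's inequality with $s=1-D/y$ yields (3). ∎

The matrix $\Lambda$ cannot be reduced, since $G_N$ converges to $\mathcal N(0,\Lambda)$ at a non-degenerate peak. When the signal is concave we obtain a bound on the location itself, even though $\hat\mu_N$ may be far from concave.

**Corollary 3.3.** *Suppose in addition that $B$ is convex, that $\nabla\mu(\theta)=0$ for some $\theta\in B$, and that $\mu$ is $C^2$ with $-\nabla^2\mu\succeq H_0\succ0$ on $B$. Then*
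$$N(\hat\theta_N-\theta)^TH_0(\hat\theta_N-\theta)\le G_N^TH_0^{-1}G_N.$$
*For every $N$, the left-hand side has mean at most $\operatorname{tr}(H_0^{-1}\Lambda)$, with or without thresholding.*

*Proof.* Let $e=\hat\theta_N-\theta$. Optimality over a convex set gives $e^T\nabla\hat\mu_N(\hat\theta_N)\ge0$. Hence
$$e^TH_0e\le-e^T\nabla\mu(\hat\theta_N)\le e^TG_N/\sqrt N.$$
Apply the Cauchy–Schwarz inequality and Theorem 3.2. ∎

For a quadratic signal with Hessian $-H_0$, the bound $\operatorname{tr}(H_0^{-1}\Lambda)$ is exactly the value given by the CLT.

**Remark 1.** Theorem 3.2 characterises stationarity. Let $\epsilon_1$ be any centred, unit variance $C^1$ Gaussian field on $\mathbb R^D$ such that $w(s,t)=\operatorname{var}(\epsilon_1(s)-\epsilon_1(t))>0$ for $s\neq t$. For $\mu=0$ and $B=\{s,t\}$, Gaussian regression gives
$$\mathbb EG_1=\mathbb E\big[(\nabla\epsilon_1(t)-\nabla\epsilon_1(s))\,1[\epsilon_1(t)>\epsilon_1(s)]\big]=\frac{(\nabla_s+\nabla_t)w}{2\sqrt{2\pi w}}.$$
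This vanishes for all $s\ne t$ only if $w$ is a function of $t-s$.

### 3.3 Cohen's $d$

We now allow $\sigma$ to vary. Take $N\ge D+2$. Then $\hat\sigma_N>0$ on $B$ a.s., because a $C^1$ Gaussian field from $\mathbb R^D$ to $\mathbb R^{N-1}$ with a bounded marginal density has no zeros (Azaïs and Wschebor, 2009, Proposition 6.11). Let $\tilde\theta_N$ be a maximiser of $d_N$ over $B$, and set
$$\tilde G_N=\sqrt N\Big(\nabla d_N-\frac{\sigma\nabla d}{\hat\sigma_N}\Big)(\tilde\theta_N).$$
At a fixed point, DNS show that this expression converges to $\mathcal N(0,(1+d^2)\Lambda)$. At an interior maximum it equals $-\sqrt N\sigma\nabla d/\hat\sigma_N$.

Lemma 3.1 does not apply, since $d_N$ is not Gaussian. However, maximising $d_N$ is equivalent to a least squares problem, for which disjointness can be restored by combining the shift with a small contraction. Define the fields
$$m_N=\frac1N\sum_{n=1}^NY_n^2,\qquad k=\frac{\sigma\hat\mu_N}{m_N},\qquad\rho=1-\frac{\hat\mu_N^2}{m_N}.$$

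**Proposition 3.4.** *Under Assumption 1, let $0<\eta<1$ and $\lambda^T\Lambda\lambda=\eta(1-\eta)$. Then, with all fields evaluated at $\tilde\theta_N$,*
$$\mathbb E\Big[(1-\eta k^2)^N\exp\Big\{\sqrt N\,k\rho\,\frac{\hat\sigma_N}{\sigma}\,\lambda^T\tilde G_N+N\eta k\rho\Big(d-\frac k2\Big)\Big\}1[0<k\le1]\Big]\le1.$$

See Appendix A for the proof. The consequence is that the limiting covariance bounds the variability at the peak as soon as the heights are estimated consistently. No condition on curvature or identifiability is needed.

**Theorem 3.5.** *Fix $D$ and let $\mu,\sigma,R$ and $B$ depend on $N$ in any way consistent with Assumption 1. Suppose that, at $\tilde\theta_N$, we have $d\to d_0$, $d_N\to d_0$ and $\hat\sigma_N/\sigma\to1$ in probability, for some constant $d_0>0$. Then*
$$U_N=(1+d_0^2)^{-1/2}\Lambda^{-1/2}\tilde G_N$$
*is tight, and every subsequential limit $U$ satisfies $\mathbb Ee^{v^TU}\le e^{\|v\|^2/2}$ for all $v\in\mathbb R^D$.*

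*Proof.* At $\tilde\theta_N$ we have $\rho\to\rho_0=1/(1+d_0^2)$ and $k\to k_0=\rho_0d_0\in(0,\tfrac12]$ in probability. Given $v\ne0$ and $N$ large, apply Proposition 3.4 with
$$\lambda=\frac{\Lambda^{-1/2}v}{k_0\sqrt{N\rho_0}}$$
and with $\eta$ the smaller root of $\eta(1-\eta)=\lambda^T\Lambda\lambda$. Then $N\eta\to\|v\|^2/(k_0^2\rho_0)$. In probability,
$$N\log(1-\eta k^2)+N\eta k\rho(d-k/2)\longrightarrow\frac{\|v\|^2}{k_0^2\rho_0}\Big(-k_0^2+k_0^2-\frac{k_0^2\rho_0}2\Big)=-\frac{\|v\|^2}2.$$
Hence there are events $\mathcal A_N$, with probability tending to one, such that
$$\mathbb E\big[\exp\{(1+o_{\mathbb P}(1))v^TU_N-\|v\|^2/2+o_{\mathbb P}(1)\}1_{\mathcal A_N}\big]\le1.$$
Markov's inequality, with $v$ ranging over the signed coordinate vectors, gives tightness. Fatou's lemma gives the bound. ∎

## 4 Confidence Regions

We return to the mean, and to the question of why the asymptotic regions undercover. We work near a single non-degenerate peak, as in DNS.

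**Assumption 2.** The noise is a.s. $C^3$, $B$ is convex, and $\mu$ is $C^\infty$ with $H(t)=-\nabla^2\mu(t)\succ0$ on $B$. There is an interior point $\theta$ of $B$ with $\nabla\mu(\theta)=0$.

Write $H=H(\theta)$ and $h=N^{-1/2}$. The map $-\nabla\mu$ is a diffeomorphism from the interior of $B$ onto a neighbourhood $\mathcal U$ of $0$. Let $\tau$ be its inverse, extended by the value $\theta$ outside $\mathcal U$. Let $(\zeta,Q)$ have the distribution of $(\nabla\epsilon_1(0),\nabla^2\epsilon_1(0))$. By stationarity, $\zeta$ and $Q$ are independent.

### 4.1 Distribution of the peak

**Theorem 4.1.** *Under Assumptions 1 and 2, put $Q_N=\nabla^2Z_N(\hat\theta_N)$. There are $C,c>0$ such that, for all $N$ and all measurable $f$ with $|f|\le1$,*
$$\Big|\,\mathbb Ef(G_N,Q_N)-\mathbb E\big[f(\zeta,Q)\det\big(I-hQH(\tau(h\zeta))^{-1}\big)\big]\Big|\le Ce^{-cN}.$$
*Moreover, the total variation distances between $G_N$ and $\zeta$, and between $\hat\theta_N$ and $\tau(h\zeta)$, are $O(e^{-cN})$.*

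The proof is in Appendix B.2. The variance of the Hessian of the noise thus has no effect on the distribution of $\hat\theta_N$ at any polynomial order.

### 4.2 Coverage

Let $\hat H=-\nabla^2\hat\mu_N(\hat\theta_N)$, let $x$ be the $1-\alpha$ quantile of $\chi^2_D$, and put
$$W_N=N\|\Lambda^{-1/2}\hat H(\hat\theta_N-\theta)\|^2.$$
The asymptotic region of DNS covers $\theta$ when $W_N<x$. Their Monte Carlo region covers $\theta$ when $W_N<q_N(\hat H)$, where $q_N(A)$ is the $1-\alpha$ quantile of
$$\|\Lambda^{-1/2}A(A-hQ)^{-1}\zeta\|^2.$$
Here we take the covariances of $\zeta$ and $Q$ to be known and the number of Monte Carlo draws to be infinite.

**Theorem 4.2.** *Under Assumptions 1 and 2,*
$$\mathbb P(W_N<x)=1-\alpha+\frac{b-a}N+O(N^{-2}),$$
$$\mathbb P(W_N<q_N(\hat H))=1-\alpha+\frac bN+O(N^{-2}).$$
*Here, with $K=\Lambda^{-1/2}QH^{-1}\Lambda^{1/2}$,*
$$a=\big(2\,\mathbb E[(\operatorname{tr}K)^2]+\mathbb E\operatorname{tr}(KK^T)\big)f_{D+4}(x)>0.$$
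*The constant $b$, given in (7) below, depends only on $\alpha$, $\Lambda$ and the derivatives of $\mu$ of orders two to four at $\theta$. It is zero if the third and fourth derivatives vanish.*

The proof is in Appendix B.3. For a quadratic peak, the ellipsoid formed with the true Hessian has coverage $1-\alpha+O(e^{-cN})$ by Theorem 4.1. The undercoverage therefore comes from plugging in $\hat H$. The Monte Carlo method reduces this error from order $N^{-1}$ to $O(N^{-2})$.

When $D=1$, with $z=\sqrt x$, the constants are
$$a=z^3\phi(z)\frac{\operatorname{var}Q}{H^2},\qquad b=z^3\phi(z)\,\Lambda\Big\{\Big(2-\frac{z^2}4\Big)\frac{\mu'''(\theta)^2}{H^4}+\frac{2\mu''''(\theta)}{3H^3}\Big\}.\tag{4}$$

## 5 Discussion

We have shown that, measured by the gradient of the signal, the observed peak is never more variable than its CLT predicts. Its location can still be widely spread where the signal flattens. By Theorem 4.1, that effect is governed by $\mu$ and $\Lambda$ alone, up to an exponentially small error.

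The success of the Monte Carlo method rests on a cancellation. In one dimension the true statistic is a normal variable *multiplied* by $1-hK$, with the distribution of $K$ weighted by that same factor. The simulated statistic is a normal variable *divided* by an unweighted $1-hK$. These have the same effect on coverage to order $N^{-1}$. In higher dimensions they agree because the fourth spectral moments of a stationary field are symmetric in their indices.

As an example, take a Gaussian shaped peak of width $w$, and white noise smoothed by a Gaussian kernel of width $\nu$. Then (4) gives $b>0$ and $a/b=3w^2/(4\nu^2)$. For wide peaks the asymptotic region thus undercovers, while the Monte Carlo region is conservative by a much smaller amount. This agrees qualitatively with the simulations of DNS.

Our results require Gaussian noise, and Theorem 4.2 does not account for estimating the covariance of the noise. For Cohen's $d$ we obtain the sharp constant only in the limit. We do not know whether (2) extends from exponentials to all convex functions of $G_N$.

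## Appendix A. Proof of Proposition 3.4

Dividing by $\sigma$, we may assume that $Y_n=d+\epsilon_n$.

**i) A least squares problem.** For $i=(t,\kappa)\in B\times[0,1]$, define $r_i\in\mathbb R^N$ by $r_{in}=1-\kappa Y_n(t)$, and put
$$\Psi(i)=(1-\eta\kappa^2)^N\exp\Big\{\kappa\sum_nr_{in}\big(\lambda^T\nabla\epsilon_n(t)-\eta\epsilon_n(t)\big)-\frac\eta2\kappa^2\|r_i\|^2\Big\}.$$
For fixed $t$, the minimum of $\|r_i\|^2$ over all $\kappa\ge0$ is attained only at the positive part $k(t)_+$. Its value is
$$N\Big/\Big(1+\frac N{N-1}\,d_N(t)_+^2\Big).$$
So on the event $\mathcal A=\{0<k(\tilde\theta_N)\le1\}$, the index $i^*=(\tilde\theta_N,k(\tilde\theta_N))$ minimises $\|r_i\|^2$.

Write $r=r_{i^*}$. Direct calculation gives
$$\sum_nr_nY_n=0,\qquad\sum_nr_n=\|r\|^2=N\rho,\qquad\sum_nr_n\nabla Y_n=N\rho\,\hat\sigma_N\nabla d_N.$$
Hence $\sum_nr_n\epsilon_n=-N\rho d$ and $\sum_nr_n\nabla\epsilon_n=\sqrt N\rho\,\hat\sigma_N\tilde G_N$. The proposition therefore states that $\mathbb E[\Psi(i^*)1_{\mathcal A}]\le1$.

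**ii) Finite index sets.** Restrict $i$ to a finite ordered set, and let $\hat\imath$ be the first minimiser of $\|r_i\|^2$. We show that $\mathbb E\Psi(\hat\imath)\le1$.

Represent the variables involved as
$$\kappa\epsilon_n(t)=g_n^Tp_i,\qquad\kappa\lambda^T\nabla\epsilon_n(t)=g_n^Tw_i,$$
where $g=(g_1,\dots,g_N)$ consists of independent standard Gaussian vectors and $p_i,w_i$ are deterministic. By (1),
$$\|p_i\|^2=\kappa^2,\qquad\|w_i\|^2=\kappa^2\eta(1-\eta),\qquad w_i^Tp_j=-w_j^Tp_i.$$
In particular $w_i^Tp_i=0$ and $\|w_i-\eta p_i\|^2=\eta\kappa^2$.

Note that $r_{in}(g)=1-\kappa d(t)-g_n^Tp_i$, and define an affine map $T_i$ by
$$(T_ig)_n=g_n-r_{in}(g)\,(w_i-\eta p_i).$$
Its determinant is $(1-\eta\kappa^2)^N>0$, and $\phi(T_ig)\det T_i=\phi(g)\Psi(i)$. Writing $C_i=\{g:\hat\imath=i\}$ and changing variables,
$$\mathbb E\Psi(\hat\imath)=\sum_i\mathbb P(g\in T_iC_i).$$
It suffices to show that the sets $T_iC_i$ are disjoint.

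Suppose that $T_ig=T_jg'$ with $g\in C_i$, $g'\in C_j$ and $i\ne j$. Then
$$g_n-g_n'=r_{in}(g)(w_i-\eta p_i)-r_{jn}(g')(w_j-\eta p_j).$$
Taking inner products with $p_i$ and $p_j$ gives, for each $n$,
$$\begin{pmatrix}r_{in}(g')\\ r_{jn}(g)\end{pmatrix}=L\begin{pmatrix}r_{in}(g)\\ r_{jn}(g')\end{pmatrix},\qquad L=I-\eta\Gamma+\beta\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Here $\beta=w_i^Tp_j$ and $\Gamma$ is the Gram matrix of $(p_i,-p_j)$. The eigenvalues of $\Gamma$ satisfy $2\ge\gamma_1\ge\gamma_2\ge0$.

Since $w_i\perp p_i$, only the component of $p_j$ orthogonal to $p_i$ contributes to $\beta$. Therefore
$$\beta^2\le\eta(1-\eta)\det\Gamma=\eta(1-\eta)\gamma_1\gamma_2\le\eta\gamma_2(2-\eta\gamma_1).$$
Put $s_\pm=\eta(\gamma_1\pm\gamma_2)/2$, so that $s_-\le1$. The last bound reads $\beta^2\le(1-s_-)^2-(1-s_+)^2$. Splitting $L$ into a multiple of a rotation and a symmetric traceless matrix, we obtain
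$$\|L\|\le\sqrt{(1-s_+)^2+\beta^2}+s_-\le1.$$
It follows that
$$\|r_i(g')\|^2+\|r_j(g)\|^2\le\|r_i(g)\|^2+\|r_j(g')\|^2.$$
But $\|r_i(g)\|\le\|r_j(g)\|$ and $\|r_j(g')\|\le\|r_i(g')\|$, and the tie-breaking rule makes one of these strict. This is a contradiction.

**iii) Passing to the limit.** We check that, a.s. on $\mathcal A$, $i^*$ is the only minimiser over $B\times[0,1]$. Fix $n$ and $q\in\mathbb Q^D$. Write $\epsilon_n$ as $yR(\cdot-q)$ plus a field independent of $y=\epsilon_n(q)$. With everything else held fixed, $\min_i\|r_i\|^2$ is locally Lipschitz in $y$, so it is a.s. differentiable at the realised value. Its derivative then equals $-2\kappa r_{in}R(t-q)$ for every minimiser $i=(t,\kappa)$.

Thus, a.s., any two minimisers $i=(t,\kappa)$ and $j=(t',\kappa')$ satisfy
$$\kappa r_iR(t-\cdot)=\kappa'r_jR(t'-\cdot).$$
Evaluating at $t$ and at $t'$ gives $\kappa r_i=R(t-t')^2\kappa r_i$. On $\mathcal A$ we have $\kappa r_i\ne0$ for $i=i^*$. Hence $t'=t$, and then $\kappa'=\kappa$.

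Take increasing finite index sets with dense union. On $\mathcal A$ their minimisers converge a.s. to $i^*$. Since $\Psi$ is continuous and non-negative, step ii) and Fatou's lemma complete the proof. ∎

## Appendix B. Proofs for Section 4

### B.1 Expected determinants

The following identity is standard (see Adler and Taylor, 2007, Section 11.6). We include the short argument.

**Lemma B.1.** *For any fixed matrix $M$ and any $s\in\mathbb R$, we have $\mathbb E\det(I-sQM)=1$. In particular $\mathbb E[(\operatorname{tr}QM)^2]=\mathbb E\operatorname{tr}[(QM)^2]$.*

*Proof.* By the Cauchy–Binet formula, it suffices to show that every minor of $Q$ of positive order has mean zero. Odd orders vanish by symmetry. For even orders, apply Wick's formula and fix a pairing of the rows. The covariance $\mathbb E[Q_{ij}Q_{kl}]=\partial_{ijkl}R(0)$ is symmetric in all four indices. Exchanging the columns assigned to two paired rows therefore preserves the product of covariances and reverses the sign, so the terms cancel.

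The second claim is the vanishing of the coefficient of $s^2$. ∎

### B.2 Proof of Theorem 4.1

We use the weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4 and Proposition 6.5). For a $C^2$ Gaussian field $V$ from an open subset of $\mathbb R^D$ to $\mathbb R^D$, with non-degenerate marginal densities $p_t$, and for $f\geq0$, it states that
$$\mathbb E\sum_{t:V(t)=0}f(t,\nabla V(t))=\int p_t(0)\,\mathbb E\big[f(t,\nabla V(t))\,|\det\nabla V(t)|\ \big|\ V(t)=0\big]dt.$$
In our application both sides are finite measures in $f$, so the formula extends from continuous to measurable weights.

Let $\pi(f)$ be the expected sum of $f(\nabla Z_N(t),\nabla^2Z_N(t))$ over the critical points of $\hat\mu_N$ in the interior of $B$. Apply the formula to $V=\nabla\hat\mu_N$ and substitute $v=-\nabla\mu(t)/h$. Since $\zeta$ and $Q$ are independent,
$$\pi(f)=\mathbb E\big[f(\zeta,Q)\,|\Delta|\,1[h\zeta\in\mathcal U]\big],\qquad\Delta=\det\big(I-hQH(\tau(h\zeta))^{-1}\big).$$

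The matrices $H(t)^{-1}$ are bounded on $B$. So the events $\{\Delta<0\}$ and $\{h\zeta\notin\mathcal U\}$ require $\|Q\|$ or $\|\zeta\|$ to exceed a fixed multiple of $\sqrt N$. Gaussian tail bounds give
$$\pi(f)=\mathbb E[f(\zeta,Q)\Delta]+O(e^{-cN}),$$
uniformly over $|f|\le1$. By Lemma B.1, $\mathbb E[\Delta\mid\zeta]=1$, so $\pi$ has total mass $1+O(e^{-cN})$.

Let $\pi^\circ$ be the distribution of $(G_N,Q_N)$ restricted to the event that $\hat\theta_N$ is interior. An interior maximum is a critical point, so $\pi^\circ\le\pi$. By Corollary 3.3 and (3), $\pi^\circ$ has mass $1-O(e^{-cN})$. The positive measure $\pi-\pi^\circ$ therefore has mass $O(e^{-cN})$, which proves the first claim.

For the remaining claims, take $f$ to depend only on its first argument and use $\mathbb E[\Delta\mid\zeta]=1$. At an interior maximum, $\hat\theta_N=\tau(hG_N)$. ∎

### B.3 Proof of Theorem 4.2

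Both regions are equivariant under linear changes of coordinates, so we may take $\Lambda=I$ and $K=QH^{-1}$. Fix a small $r>0$, and let $\mathbb E'$ denote expectation restricted to $\{\|hQ\|\le r\}$. This restriction changes moments of $Q$ by exponentially small amounts, and odd moments remain zero.

**i) The two Hessian effects agree.** For matrices $M$ near $0$ and for $y$ near $x$, define the smooth functions
$$g_+(M,y)=\det(I-M)\,\mathbb P(\|(I-M)\zeta\|^2<y)=\int_{\|v\|^2<y}\phi((I-M)^{-1}v)\,dv,$$
$$g_-(M,y)=\mathbb P(\|(I-M)^{-1}\zeta\|^2<y)=\det(I-M)\int_{\|v\|^2<y}\phi((I-M)v)\,dv.$$
The integral of a homogeneous polynomial of degree $2j$ against $\phi$ over $\{\|v\|^2<y\}$ is its Gaussian mean times $F_{D+2j}(y)$. Put
$$m_1=(\operatorname{tr}M)^2,\qquad m_2=\operatorname{tr}(M^2),\qquad m_3=\operatorname{tr}(MM^T).$$
Expanding the integrands, the part of $g_+$ that is quadratic in $M$ is
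$$-\big(m_2+\tfrac12m_3\big)F_{D+2}(y)+\tfrac12(m_1+m_2+m_3)F_{D+4}(y).$$
The quadratic part of $g_-$ exceeds this by $(m_1-m_2)\big(\tfrac12F_D(y)-F_{D+2}(y)\big)$.

Take $M=hQA^{-1}$. Lemma B.1 gives $\mathbb Em_1=\mathbb Em_2$, and the linear and cubic terms have mean zero. Since $F_{D+2}-F_{D+4}=2f_{D+4}$,
$$\mathbb E'g_\pm(hQA^{-1},y)=F_D(y)-h^2a(A,y)+O(h^4),\tag{5}$$
uniformly for $A$ near $H$ and $y$ near $x$. Here $a(A,y)$ is the constant $a$ with $(H,x)$ replaced by $(A,y)$. Inverting (5) for $g_-$ gives, uniformly for $A$ near $H$,
$$q_N(A)=x+h^2\frac{a(A,x)}{f_D(x)}+O(h^4).\tag{6}$$

**ii) Coverage as a smooth integral.** The map $v\mapsto H(\tau(v))(\tau(v)-\theta)$ fixes $0$ and has derivative $I$ there. Let $\omega$ be its local inverse, and put
$$A(w)=H(\tau(\omega(w))),\qquad p_h(v)=\phi(\omega(hv)/h)\det\nabla\omega(hv).$$
The function $p_h(v)$ is smooth through $h=0$, with $p_0=\phi$ and $p_{-h}(-v)=p_h(v)$. Define
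$$b=\frac12\frac{\partial^2}{\partial h^2}\Big|_{h=0}\int_{\|v\|^2<x}p_h(v)\,dv.\tag{7}$$
This depends only on the cubic Taylor polynomial of $\omega$, which is determined by the derivatives of $\mu$ at $\theta$ up to order four. If the third and fourth derivatives vanish, then $\omega(w)=w+O(\|w\|^4)$ and $b=0$.

Suppose that $\hat\theta_N$ is interior, and write $hG_N=\omega(hv)$ and $hQ_N=X$. Then
$$\hat H=A(hv)-X,\qquad W_N=\|(I-XA(hv)^{-1})v\|^2.$$
Consider a threshold $y_h(A)=x+h^2\ell(A)+c_0h^4$, where $\ell$ is smooth near $H$ and $c_0\in\mathbb R$. Apply Theorem 4.1, discarding the exponentially unlikely event that $hG_N$ or $hQ_N$ lies outside a fixed small neighbourhood of $0$. This gives
$$\mathbb P(W_N<y_h(\hat H))=\mathbb E'\,J(h,hQ)+O(e^{-cN}),$$
where
$$J(h,X)=\int_{\|hv\|\le r}1\big[\|(I-XA(hv)^{-1})v\|^2<y_h(A(hv)-X)\big]\det(I-XA(hv)^{-1})\,p_h(v)\,dv.$$

For small $r$ and $h$, the region of integration lies in a fixed bounded set. At $(h,X)=(0,0)$ it is the ball $\{\|v\|^2<x\}$. By the implicit function theorem, for nearby $(h,X)$ it is star-shaped with a radial function that depends smoothly on $(h,X)$. Hence $J$ is smooth near the origin, including for negative $h$. The substitution $v\mapsto-v$ shows that $J$ is even in $h$.

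**iii) Expansion.** It follows that
$$J(h,X)=J(0,X)+h^2J_2(X)+O(h^4),$$
uniformly for $\|X\|\le r$, with $J_2$ smooth. From the definitions,
$$J(0,X)=g_+(XH^{-1},x),\qquad J_2(0)=b+\ell(H)f_D(x).$$
Since $\mathbb E'Q=0$, we have $\mathbb E'J_2(hQ)=J_2(0)+O(h^2)$. Combining this with (5) for $g_+$,
$$\mathbb P(W_N<y_h(\hat H))=1-\alpha+h^2\big(b-a+\ell(H)f_D(x)\big)+O(h^4).$$

Taking $\ell=0$ and $c_0=0$ proves the first expansion. By (6), near $H$ the quantile $q_N$ lies between two thresholds $y_h$ with $\ell=a(\cdot,x)/f_D(x)$ and different constants $c_0$. This proves the second.

Finally, when $D=1$, put $p=-\mu'''(\theta)/H^2$ and $q=-\mu''''(\theta)/H^3$. Series inversion gives
$$\omega(w)=w-\frac p2w^2+\Big(p^2-\frac q3\Big)w^3+O(w^4).$$
The integral in (7) is the standard normal probability of the interval from $\omega(-hz)/h$ to $\omega(hz)/h$. Its $h^2$ coefficient is $z^3\phi(z)\{(2-z^2/4)p^2-2q/3\}$. Restoring $\Lambda$, and using $3f_5(z^2)=z^3\phi(z)$ for $a$, gives (4). ∎
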